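# The price of unknown noise covariance for FDR control in multitask regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong a signal must be for feature selection with false discovery rate (FDR) control in Gaussian multitask regression, when there are more responses than observations and the noise covariance is unknown. Let $D_h$ be the Frobenius norm of that covariance after its eigenvalues are clipped at the $h$th largest. Consider $n$ observations, $p$ unit-norm features and about $k$ isotropic Gaussian signals, with $k$ and $p/k$ large and at least $(1+\varepsilon)n$ responses. For every spectrum, no method that controls the FDR without knowing the eigenvectors has nontrivial power when the squared signal size is below a constant times $D_{(1+\varepsilon)n}\sqrt{\log(p/k)}$. We give a filter that controls the FDR in finite samples for every covariance and has high power above a constant times $D_{(1-\varepsilon)n}\sqrt{\log(p/k)}$. This power guarantee assumes bounded variance inflation factors and $n-p\gtrsim\log(p/k)$. The filter uses a Hotelling statistic whose ridge penalty may be negative, and the same statistic can be used in the multitask knockoff filter.

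## 1 Introduction

In multitask regression, $r$ responses are regressed on the same $p$ features, and we look for the features that affect at least one response. The noise is usually correlated across responses. Dai and Barber [7] showed that a knockoff filter controls the FDR in this problem whatever the noise covariance $\Sigma$ may be. Their group lasso statistic makes no use of $\Sigma$, and they assessed its power empirically. When $r$ exceeds the sample size $n$, as in expression and imaging studies, the sample covariance is singular, and it is not clear how much of the correlation any method could exploit.

In this work we answer that question for each spectrum $\sigma_1\ge\dots\ge\sigma_r>0$ of $\Sigma$. The answer is expressed through the clipped norm
$$D_h=\Big(\sum_{i=1}^r\min(\sigma_i,\sigma_h)^2\Big)^{1/2},\tag{1}$$
where a non-integer $h$ is rounded up. For $k$ sparse signals with isotropic directions, the smallest detectable squared signal size lies, up to constants, between
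$$D_{(1+\varepsilon)n}\sqrt{\log(p/k)}\qquad\text{and}\qquad D_{(1-\varepsilon)n}\sqrt{\log(p/k)}.$$
Thus almost $n$ noise directions can be neutralized, however large their variances, and essentially no more. The statement (Theorem 3) assumes Gaussian noise, $r\ge(1+\varepsilon)n$, and large $k$ and $p/k$. Its positive half also assumes bounded variance inflation factors and at least a constant times $\log(p/k)$ residual degrees of freedom.

One filter attains the upper threshold for all spectra, without knowing $\Sigma$ or $k$. It controls the FDR exactly (Theorem 1), and it has a power guarantee for fixed signals as well (Theorem 2). The gain can be large. With an orthonormal design and equicorrelated noise, the statistic of [7] needs a squared signal of order $r$, while ours needs order $\sqrt{r\log(p/k)}$.

## 2 Background

### 2.1 Multitask regression and the group FDR

We observe
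$$Y=XB+Z\in\mathbb R^{n\times r},$$
where $X\in\mathbb R^{n\times p}$ is fixed and the rows of $Z$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$ unknown. Write $B_j\in\mathbb R^r$ for the $j$th row of $B$. Feature $j$ is null if $B_j=0$. A selected set $\widehat S$ has
$$\mathrm{FDR}=\mathbb E\left[\frac{\#\{j\in\widehat S:B_j=0\}}{|\widehat S|\vee1}\right].$$
Thresholds for recovering the nonzero rows under white noise are studied in [9]. Lower bounds that weigh the FDR against missed signals appear in [2] for sequence models.

### 2.2 The multitask knockoff filter

A knockoff matrix [4] satisfies $\widetilde X^\top\widetilde X=X^\top X$ and $\widetilde X^\top X=X^\top X-\operatorname{diag}(\gamma)$ for some $\gamma\ge0$. Given statistics $W_1,\dots,W_p$, the knockoff+ filter selects $\{j:W_j\ge t\}$, where $t$ is the smallest nonzero value of $|W_j|$ with
$$\frac{1+\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le q.$$
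If changing the sign of any null $W_j$ leaves the law of $W$ unchanged, the FDR is at most $q$ [4]. Dai and Barber [7] verified this property for the multitask group lasso under arbitrary $\Sigma$. Li and Fithian [12] study the loss of power that correlated *features* cause for knockoffs. Our subject is the loss caused by correlated *responses*.

### 2.3 Testing a mean with unknown covariance

For one feature, the problem is to test a high-dimensional mean. Tests based on the Euclidean norm [3] detect a squared signal of order $\|\Sigma\|_F$. This is minimax when the signal may point along the noisiest directions [5].

Other signals can be detected more easily by using the correlation. Existing approaches include random projections [13], ridge-regularized Hotelling statistics [6, 11], and removal of a fixed number of spikes [1]. See [18, 19] for recent work on the cost of learning the covariance. We know of no earlier matching bounds that hold spectrum by spectrum, even for a single test.

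We borrow three ideas. Exact p-values come from rotation tests [10], and we combine them as e-values [16, 17]. Negative ridge penalties, and their analysis by splitting the spectrum into a head and a tail, come from work on prediction [8, 14].

### 2.4 Notation and Gaussian facts

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Throughout, $\varepsilon\in(0,1/2]$ and $\eta\in(0,1)$ are fixed. Constants $c,C>0$ depend only on them unless stated otherwise, and may change from line to line. Note that $D_h$ is nonincreasing in $h$ and that $\sigma_h\le D_h/\sqrt h$.

Let $\Gamma$ be an $a\times b$ standard Gaussian matrix. We use two standard facts [15].

**(G1)** With probability at least $1-2e^{-t^2/2}$, the singular values of $\Gamma$ lie within $\sqrt{a\wedge b}+t$ of $\sqrt{a\vee b}$.

**(G2)** For symmetric $A$, with probability at least $1-2e^{-t}$,
$$\|\Gamma A\Gamma^\top-(\operatorname{tr}A)I\|\le C\big(\sqrt{a+t}\,\|A\|_F+(a+t)\|A\|\big).$$

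Fact (G2) is Bernstein's inequality on a $1/4$-net of the sphere. Integrating it bounds the expectation by the same expression with $t=0$.

**Lemma 1.** *Let $\omega=\operatorname{diag}(\min(\sigma_i,\sigma_h)^2)$, and let $\Gamma$ be $a\times r$ with $a\le(1-\varepsilon/16)h$. Then $\Gamma\omega\Gamma^\top\succeq cD_h^2I$ with probability at least $1-Ce^{-ch}$.*

*Proof.* We have $\operatorname{tr}\omega=D_h^2$, $\|\omega\|_F\le\sigma_hD_h$ and $\|\omega\|=\sigma_h^2$. If $D_h^2\ge C'h\sigma_h^2$ for a large enough constant $C'$, then (G2) with $t=h$ gives the lower bound $D_h^2/2$. Otherwise, keep only the first $h$ columns of $\Gamma$. Then (G1) gives the lower bound $ch\sigma_h^2\ge(c/C')D_h^2$. ∎

## 3 A filter for many correlated responses

The method has two versions, which differ in the working design $\mathbf X$. In the direct version $\mathbf X=X$. In the knockoff version $\mathbf X=[X\ \widetilde X]$. We assume that $\mathbf X$ has full column rank and leaves $d\ge2$ residual degrees of freedom, so $d=n-p$ or $d=n-2p$. Put
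$$\Omega=(\mathbf X^\top\mathbf X)^{-1},\qquad \mu_j=B_j/\sqrt{\Omega_{jj}}.$$
For unit-norm columns, $\Omega_{jj}$ is the variance inflation factor. In the knockoff version, choosing every $\gamma_j=\lambda_{\min}(X^\top X)$ gives $\Omega_{jj}\le1/\lambda_{\min}(X^\top X)$.

### 3.1 Construction of the statistic

Let $m=\lceil\varepsilon d/8\rceil$, and fix $U\in\mathbb R^{n\times m}$ with orthonormal columns that are orthogonal to $\mathbf X$. For column $j$ of $\mathbf X$, let $b_j=\mathbf X\Omega e_j/\sqrt{\Omega_{jj}}$. This is a unit vector orthogonal to the other columns. The *test block* is
$$T_j=[b_j\ U]^\top Y\in\mathbb R^{(m+1)\times r}.$$
Its rows are independent with covariance $\Sigma$. The first has mean $\mu_j$ and the others have mean zero.

We use two *training blocks* $R=V^\top Y\in\mathbb R^{\nu\times r}$, each independent of $T_j$.

- In the *residual block*, $V$ is an orthonormal basis for the orthogonal complement of $[\mathbf X\ U]$. Here $\nu=d-m$, and $R$ is pure noise.
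- In the *full block*, $V$ is an orthonormal basis for the orthogonal complement of $[b_j\ U]$. Here $\nu=n-m-1$, so the other features also help to learn the covariance.

For either block, let $x_1\le\dots\le x_\nu$ be the eigenvalues of $RR^\top$. For $\ell=0,1,2,\dots$, define
$$w=x_{\lceil\varepsilon\nu/2\rceil}-x_1,\qquad s_\ell=x_1-2^\ell w,\qquad H_\ell=I-R^\top(RR^\top-s_\ell I)^{-1}R.\tag{2}$$
If $w=0$, take $H_\ell=I$. When $w>0$ and $s_\ell\ne0$, we have $H_\ell=-s_\ell(R^\top R-s_\ell I)^{-1}$. This is a Hotelling weight matrix with ridge penalty $-s_\ell$.

The penalty can be negative, in which case $H_\ell$ is indefinite. The reason for allowing this is that the many small eigenvalues of $\Sigma$ add a large, nearly constant multiple of the identity to $RR^\top$. Subtracting $s_\ell I$ removes that multiple and leaves only its fluctuations.

With $Q=T_jH_\ell T_j^\top$ and $u$ uniform on the unit sphere of $\mathbb R^{m+1}$, define the p-value
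$$P_{j,\ell,R}=\mathbb P_u\big(u^\top Qu\ge Q_{11}\big).$$
It is a tail probability of a weighted sum of chi-square variables. Finally, set
$$E_j=\sum_{R}\sum_{\ell\ge0}\frac{2^{-\ell-2}}{2\sqrt{P_{j,\ell,R}}},$$
where the outer sum runs over the two training blocks. The results below also hold if the inner sum is truncated at a sufficiently large constant.

### 3.2 Filter step

The direct version applies the e-BH rule [17]. It finds the largest $N\ge1$ such that at least $N$ features have $E_j\ge p/(qN)$, and selects those features. If there is no such $N$, it selects nothing.

The knockoff version writes $\widetilde E_j=E_{j+p}$ and applies knockoff+ to
$$W_j=(E_j\vee\widetilde E_j)\operatorname{sign}(E_j-\widetilde E_j).$$

### 3.3 Theoretical results

**Theorem 1.** *Both versions have $\mathrm{FDR}\le q$, for every $r$, $B$ and $\Sigma\succ0$.*

*Proof.* Suppose column $j$ of $\mathbf X$ has coefficient zero. Given $R$, the law of $T_j$ is invariant under left multiplication by orthogonal matrices. Given also the eigenvalues of $Q$, the entry $Q_{11}$ therefore has the law of $u^\top Qu$. So each p-value is valid, and $\mathbb E E_j\le1$ because $\int_0^1(2\sqrt t)^{-1}dt=1$.

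In the direct version, $\mathbf 1\{j\in\widehat S\}/(|\widehat S|\vee1)\le qE_j/p$. Summing over null $j$ proves the claim.

In the knockoff version, fix a null $j$ and let $O$ be the reflection along $X_j-\widetilde X_j$. It exchanges $X_j$ and $\widetilde X_j$, and it fixes $U$ and every other column of $\mathbf X$. Hence it fixes $XB$, and $OY$ has the law of $Y$. It also exchanges $b_j$ and $b_{j+p}$ and fixes the other $b_i$. Since (2) does not depend on the choice of basis $V$, replacing $Y$ by $OY$ exchanges $E_j$ and $\widetilde E_j$ and changes no other e-value. This is the sign property of Section 2.2. ∎

We now turn to power. For a sample size $N$, define
$$\lambda_N=D_{(1-\varepsilon)N}/\sqrt N.$$

**Theorem 2.** *There is a constant $C$ such that the following holds. Let $r\ge n$, let $S$ be a set of $k\ge1$ features, and put $L=\log(ep/(qk))$. Assume $d\ge CL$, and in the knockoff version assume also $qk\ge4$. Suppose every $j\in S$ satisfies at least one of these conditions:*

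*(a) $\ \mu_j^\top(\Sigma+\lambda_dI)^{-1}\mu_j\ge C\sqrt{dL}$;*

*(b) $\ \operatorname{rank}(B)\le\varepsilon n/64\ $ and $\ \mu_j^\top\big(\Sigma+\tfrac1nB^\top X^\top XB+\lambda_nI\big)^{-1}\mu_j\ge C\sqrt{nL}$.*

*Then $\mathbb E|\widehat S\cap S|\ge(1-\eta)k$.*

Condition (a) places no restriction on the other rows of $B$. Condition (b) uses all $n$ observations, at the cost of counting the signals as part of the noise.

The proof rests on three lemmas. The first two concern a training block $R=M+Z$ of size $\nu\times r$, with $C\le\nu\le r$. Here $Z=\Gamma\Sigma^{1/2}$ is noise, and $M$ is fixed with rows in a subspace $\mathcal V$ of dimension at most $\varepsilon\nu/32$. Put
$$h_1=\lceil(1-3\varepsilon/4)\nu\rceil,\qquad h_2=\lceil(1-\varepsilon/8)\nu\rceil.$$
"With high probability" means with probability at least $1-Ce^{-c\nu}$.

For $h\in\{h_1,h_2\}$, let $\mathcal H$ be the span of $\mathcal V$ and the top $h$ eigenvectors of $\Sigma$. Let $\Pi$ be the projection onto $\mathcal H$, and set
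$$\Pi_\perp=I-\Pi,\qquad R_1=R\Pi,\qquad R_2=R\Pi_\perp=Z\Pi_\perp,\qquad A=\Sigma^{1/2}\Pi_\perp\Sigma^{1/2}.$$
Then $\|A\|\le\sigma_h\le CD_h/\sqrt\nu$ and $\|A\|_F\le D_h$. Since $R_2R_2^\top=\Gamma A\Gamma^\top$, fact (G2) gives, with high probability,
$$\|R_2R_2^\top-(\operatorname{tr}A)I\|\le C_1\sqrt\nu\,D_h.\tag{3}$$
The matrix $RR^\top-R_2R_2^\top=R_1R_1^\top$ is positive semidefinite and has rank at most $\dim\mathcal H<\nu$. Therefore
$$|x_i-\operatorname{tr}A|\le C_1\sqrt\nu\,D_h\qquad\text{for }i\le\nu-\dim\mathcal H.\tag{4}$$

The first lemma says that the observable spread $w$ estimates the clipped norm.

**Lemma 2.** *With high probability, $c\sqrt\nu\,D_{h_2}\le w\le C\sqrt\nu\,D_{h_1}$.*

*Proof.* For $h=h_1$ we have $\nu-\dim\mathcal H\ge\lceil\varepsilon\nu/2\rceil$, so (4) gives the upper bound.

For the lower bound, take $h=h_2$, $D=D_h$ and $\omega$ as in Lemma 1. Work in the eigenbasis of $\Sigma$, and let $g_i$ be the columns of $\Gamma$. Put
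$$G=ZZ^\top=\sum_i\sigma_ig_ig_i^\top,\qquad\Psi=\sum_i\omega_ig_ig_i^\top.$$
Apply Lemma 1 to a principal submatrix of $\Psi$ of size $\lceil(1-\varepsilon/4)\nu\rceil$. By interlacing, with high probability at most $\varepsilon\nu/4$ eigenvalues of $\Psi$ are below $cD^2$.

Fix an interval $J$ of length $a$, and let $N_J$ count the eigenvalues of $G$ in $J$. Choose a smooth nondecreasing $\varphi:\mathbb R\to[0,1]$, with compactly supported derivative, such that $\varphi'\ge1/(2a)$ on $J$. Gaussian integration by parts in $g_i$ gives
$$\mathbb E\big[g_i^\top\varphi(G)g_i-\operatorname{tr}\varphi(G)\big]=\sigma_i\,\mathbb E\big[g_i^\top\Lambda g_i\big].$$
Here $\Lambda$ has the same eigenvectors as $G$. If $y_1,\dots,y_\nu$ are the eigenvalues of $G$, those of $\Lambda$ are
$$2\varphi'(y_l)+\sum_{l'\ne l}\frac{\varphi(y_l)-\varphi(y_{l'})}{y_l-y_{l'}}.$$
These are nonnegative, and are at least $N_J/(2a)$ when $y_l\in J$.

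Multiply the identity by $\omega_i/\sigma_i$, which is at most $\min(\sigma_i,\sigma_h)$, and sum over $i$. By (G2),
$$\mathbb E\operatorname{tr}(\Lambda\Psi)\le\nu\,\mathbb E\Big\|\sum_i\frac{\omega_i}{\sigma_i}(g_ig_i^\top-I)\Big\|\le C\nu^{3/2}D.$$
If $N_J\ge5\varepsilon\nu/16$ and the event for $\Psi$ holds, then
$$\operatorname{tr}(\Lambda\Psi)\ge\frac{N_J}{2a}\Big(N_J-\frac{\varepsilon\nu}4\Big)cD^2\ge\frac{c'\nu^2D^2}{a}.$$
Take $a$ to be a small enough constant times $\sqrt\nu D$. Markov's inequality then shows that the median of $N_J$ is at most $5\varepsilon\nu/16$.

By interlacing, changing one row of $Z$ changes $N_J$ by at most 2. The bounded differences inequality gives $N_J<3\varepsilon\nu/8$ with high probability. The matrices $RR^\top$ and $G$ have the same compression to the orthogonal complement of the column space of $M$. So $RR^\top$ has fewer than $3\varepsilon\nu/8+2\dim\mathcal V\le7\varepsilon\nu/16$ eigenvalues in $J$.

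By (4), the interval $[x_1,x_1+a/2]$ lies inside one of a bounded number of deterministic intervals of length $a$. A union bound over these intervals gives $w\ge a/2$. ∎

The next lemma shows that one of the matrices in (2) acts like a regularized inverse of $\Sigma$ on the signal, while its null fluctuations stay small.

**Lemma 3.** *There is an integer $\ell_0$, depending only on $\varepsilon$, such that with high probability a positive multiple $H$ of $H_{\ell_0}$ satisfies*
$$\|\Sigma^{1/2}H\Sigma^{1/2}\|\le C,\qquad\|\Sigma^{1/2}H\Sigma^{1/2}\|_F\le C\sqrt\nu,\tag{5}$$
*and, for all $\mu\in\mathcal V$,*
$$|\Sigma^{1/2}H\mu|^2\le C\mu^\top H\mu,\qquad \mu^\top H\mu\ge c\,\mu^\top\Big(\Sigma+\frac{M^\top M}{\nu}+\frac{D_{h_1}}{\sqrt\nu}I\Big)^{-1}\mu.\tag{6}$$

*Proof.* Use the split at $h=h_2$, and write $D=D_h$. By Lemma 2, we can choose $\ell_0$ so that $\delta=2^{\ell_0}w$ satisfies
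$$4C_1\sqrt\nu\,D\le\delta\le C\sqrt\nu\,D_{h_1}.$$
In particular $\sigma_h\le C\delta/\nu$. Let $s=s_{\ell_0}$ and $K=R_2R_2^\top-sI$. By (3) and (4), the eigenvalues of $K$ lie in $[\delta/2,3\delta/2]$. We prove the lemma for $H=(\nu/\delta)H_{\ell_0}$.

*A decomposition.* For every $v\in\mathbb R^r$,
$$v^\top H_{\ell_0}v=\min_{\alpha\in\mathbb R^\nu}\big\{|v-R^\top\alpha|^2-s|\alpha|^2\big\}.$$
The expression in braces equals $|\Pi v-R_1^\top\alpha|^2+|\Pi_\perp v|^2-2\alpha^\top R_2v+\alpha^\top K\alpha$. Substitute $\alpha=\beta+K^{-1}R_2v$ and minimize over $\beta$. This gives
$$H_{\ell_0}=\Pi_\perp-F_1+F_2,$$
where
$$F_1=R_2^\top K^{-1}R_2,\qquad F_2=J^\top(I+N)^{-1}J,\qquad N=R_1^\top K^{-1}R_1,\qquad J=\Pi-R_1^\top K^{-1}R_2.$$
Both $F_1$ and $F_2$ are positive semidefinite and have rank at most $\nu$.

Let $\Sigma_{\mathcal H}=\Pi\Sigma\Pi$. With high probability,
$$c\nu\Sigma_{\mathcal H}\preceq R_1^\top R_1\preceq2M^\top M+18\nu\Sigma_{\mathcal H}.\tag{7}$$
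The upper bound follows from (G1). For the lower bound, project $R_1$ off the column space of $M$. This leaves at least $(1-\varepsilon/32)\nu$ pure noise rows in dimension at most $(1-3\varepsilon/32)\nu+1$, and (G1) applies again.

*Proof of (5).* Since $R_2\Sigma R_2^\top=\Gamma A^2\Gamma^\top$, fact (G2) bounds its norm by $CD^2$. Hence
$$\|\Sigma^{1/2}F_1\Sigma^{1/2}\|\le CD^2/\delta\le C\delta/\nu.$$
Take inverses on $\mathcal H$. The matrix $K^{-1/2}R_1N^{-1}R_1^\top K^{-1/2}$ is a projection, so
$$F_2\preceq2\Pi N^{-1}\Pi+2F_1.$$
By (7), $N^{-1}\preceq C(\delta/\nu)\Sigma_{\mathcal H}^{-1}$. The matrix $\Sigma^{1/2}\Pi\Sigma_{\mathcal H}^{-1}\Pi\Sigma^{1/2}$ is also a projection. Thus $\|\Sigma^{1/2}F_2\Sigma^{1/2}\|\le C\delta/\nu$. Together with the rank bounds and the bounds on $A$, this proves (5).

*Proof of (6).* For $\mu\in\mathcal V$ we have $\Pi_\perp\mu=0$, $F_1\mu=0$ and $J\mu=\mu$. So $H_{\ell_0}\mu=F_2\mu$, and
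$$|\Sigma^{1/2}F_2\mu|^2\le\|\Sigma^{1/2}F_2\Sigma^{1/2}\|\,\mu^\top F_2\mu.$$
This gives the first inequality.

For the second, note that $\mu^\top F_2\mu=\mu^\top(I+N)^{-1}\mu$. Because $\mathcal H$ contains the top $h$ eigenvectors, $\Sigma_{\mathcal H}\preceq\Sigma+\sigma_hI$. Then (7) gives
$$I+N\preceq\frac{C\nu}\delta\Big(\Sigma+\frac{M^\top M}\nu+\frac\delta\nu I\Big).$$
Invert this inequality and use $\delta/\nu\le CD_{h_1}/\sqrt\nu$. ∎

**Lemma 4.** *Let $H$ be a fixed symmetric matrix satisfying (5) and the first inequality of (6) for a vector $\mu$. Let the test block have first-row mean $\mu$. If $L'\ge1$, $CL'\le m\le\nu$ and $\mu^\top H\mu\ge C\sqrt{\nu L'}$, then its p-value is at most $e^{-L'}$ with probability at least $1-\eta$.*

*Proof.* Write the test block as $Z_0+e_1\mu^\top$. Put
$$\zeta=\mu^\top H\mu,\qquad v=Z_0H\mu,\qquad\Delta=Z_0HZ_0^\top-\operatorname{tr}(\Sigma H)I.$$
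Then
$$Q=\operatorname{tr}(\Sigma H)I+\Delta+\zeta e_1e_1^\top+e_1v^\top+ve_1^\top.$$
By (G2) and Markov's inequality, with probability at least $1-\eta$,
$$\|\Delta\|\le C\sqrt{m\nu},\qquad|\Delta_{11}|+\frac{|\operatorname{tr}\Delta|}{m+1}\le C\sqrt\nu,\qquad|v|^2\le Cm\zeta,\qquad v_1^2\le C\zeta.$$
Fix such data. By concentration of Lipschitz functions on the sphere, outside a set of $u$ of probability $e^{-L'}$,
$$\Big|u^\top\Delta u-\frac{\operatorname{tr}\Delta}{m+1}\Big|\le C\sqrt{\nu L'},\qquad|u^\top v|\le C\sqrt{\zeta L'},\qquad u_1^2\le\frac12.$$
For all these $u$,
$$Q_{11}-u^\top Qu\ge\zeta/2-C\sqrt{\nu L'}-C\sqrt{\zeta L'}.$$
Since $L'\le\nu$, this is positive when $\zeta$ is a large enough multiple of $\sqrt{\nu L'}$. ∎

*Proof of Theorem 2.* Under (a), use the residual block, with $M=0$, $\mathcal V=\operatorname{span}(\mu_j)$ and $N=d$. Under (b), use the full block, with $\mathcal V$ the row space of $B$ and $N=n$; here $M^\top M\preceq B^\top X^\top XB$. In both cases
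$$(1-\varepsilon/4)N\le\nu\le N,\qquad m\le\nu,\qquad\dim\mathcal V\le\varepsilon\nu/32,\qquad D_{h_1}\le D_{(1-\varepsilon)N}.$$

Set $t=8p/(\eta qk)$ and $L'=2\log(2^{\ell_0+3}t)\le CL$. Apply Lemma 3, and then Lemma 4 conditionally on $R$. For each $j\in S$, this gives $E_j\ge t$ with probability at least $1-2\eta$. So $S'=\{j\in S:E_j\ge t\}$ satisfies
$$\mathbb E|S\setminus S'|\le2\eta k,\qquad\mathbb P(|S'|<k/2)\le4\eta.$$

In the direct version, all of $S'$ is selected whenever $|S'|\ge k/2$.

In the knockoff version, let $N_-=\#\{j:\widetilde E_j\ge t\}$. Knockoff columns have coefficient zero, so $\mathbb EN_-\le p/t=\eta qk/8$. Hence $N_-\le qk/8$ with probability at least $1-\eta$. If also $|S'|\ge k/2$, the knockoff+ ratio at $t$ is at most $(1+qk/8)/(3k/8)\le q$. Then all but at most $N_-$ members of $S'$ are selected.

In either version the expected number of missed features is at most $8\eta k$. Replacing $\eta$ by $\eta/8$ completes the proof. ∎

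## 4 The detection threshold

We next show that the guarantee above cannot be improved in order. Let $X$ have unit-norm columns. Draw the rows of $B$ independently, with
$$B_j\sim\Big(1-\frac kp\Big)\delta_0+\frac kp\,N\Big(0,\frac\theta rI_r\Big).\tag{8}$$
There are $k$ signals on average, each with expected squared norm $\theta$. Let $S$ be the set of nonzero rows, and define the power as $\mathbb E|\widehat S\cap S|/k$.

**Theorem 3.** *Fix $\varepsilon,\eta,q$ and $\kappa\ge1$. There are constants $c,C$, depending only on these, such that the following holds for every spectrum $\sigma_1\ge\dots\ge\sigma_r>0$. Assume $r\ge(1+\varepsilon)n$ and $C\le k\le p/C$, and put $L=\log(p/k)$.*

*(i) Suppose $d\ge CL$, $\max_{j\le p}\Omega_{jj}\le\kappa$, and*
$$\theta\ge C\,D_{(1-\varepsilon)n}\sqrt L.$$
*Then either version of the filter has power at least $1-\eta$, for every $\Sigma$ with this spectrum.*

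*(ii) Suppose $L\le n$ and*
$$\theta\le c\,D_{(1+\varepsilon)n}\sqrt L.$$
*Consider any procedure whose FDR is at most $q$ for all $B$ and all $\Sigma$ with this spectrum. Its power, averaged over uniformly random eigenvectors of $\Sigma$, is at most $q+\eta$.*

The procedure in (ii) may know $k$, $\theta$ and the whole spectrum, and the design there need not have full rank. Power $q$ is trivial, since it is obtained by selecting everything with probability $q$.

*Proof of (i).* For $j\in S$, let $v_j$ be the component of $B_j$ orthogonal to the other rows of $B$ and to the top $\lceil(1-\varepsilon)n\rceil$ eigenvectors of $\Sigma$. With probability at least $1-\eta$,
$$(1-\eta)k\le|S|\le2k\le\varepsilon n/64\qquad\text{and}\qquad\min_{j\in S}|v_j|^2\ge\varepsilon\theta/4.$$
The second statement holds because, given $|S|\le2k$, each $v_j$ is a Gaussian projection onto at least $\varepsilon r/2$ dimensions.

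Let $\Sigma'=\Sigma+B^\top X^\top XB/n+\lambda_nI$. Since $XBv_j=|v_j|^2X_j$, we have $v_j^\top\Sigma'v_j\le3\lambda_n|v_j|^2+|v_j|^4/n$. By Cauchy–Schwarz,
$$\mu_j^\top\Sigma'^{-1}\mu_j\ge\frac{(\mu_j^\top v_j)^2}{v_j^\top\Sigma'v_j}\ge\frac1{2\kappa}\min\Big(\frac{|v_j|^2}{3\lambda_n},\,n\Big).$$
Our assumptions make this an arbitrarily large multiple of $\sqrt{nL}$. So condition (b) of Theorem 2 holds for all of $S$, and the power is at least $(1-\eta)^3$. Rescale $\eta$ to finish. ∎

Part (ii) reduces to the following bound for one test.

**Lemma 5.** *Let $\Sigma$ have a given spectrum and uniformly random eigenvectors. Given $\Sigma$, observe $n$ independent $N(0,\Sigma)$ vectors. Under the alternative, an independent $\mu\sim N(0,(\theta/r)I)$ is added to the first vector. Put $D=D_{(1+\varepsilon)n}$, and assume $n\ge C$, $r\ge(1+\varepsilon)n$ and $\theta\le c\sqrt nD$. If a test has average rejection probabilities $\alpha$ under the null and $\beta$ under the alternative, then*
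$$\beta\le\eta+Ce^{C\theta^2/D^2}\sqrt\alpha.$$

The idea is that only the Gram matrix of the observations is informative. We imitate the effect of the signal on this matrix by a small change in the law of the noise.

*Proof.* Rescale so that $D=1$. Put $h=\lceil(1+\varepsilon)n\rceil$, so that $\sigma_h^2\le1/h\le1/n$.

Under both hypotheses the data matrix is invariant in law under right rotations, so its Gram matrix is sufficient. The law of the Gram matrix does not depend on the eigenvectors, so we may take $\Sigma$ diagonal. Write the first vector as $a$ and the other $n-1$ as $R=\Gamma\Sigma^{1/2}$.

Let $\omega$ be as in Lemma 1, and put $\Psi=\Gamma\omega\Gamma^\top$. With probability at least $1-\eta$, we have $\Psi\succeq cI$ and $\|\Gamma\|^2\le9r$. Fix such a $\Gamma$. The test is then a function $\phi(Ra,|a|^2)\in[0,1]$. It suffices to prove the bound conditionally on $\Gamma$, since Jensen's inequality lets us average $\sqrt\alpha$ afterwards.

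*Step 1: matching the inner products $Ra$.* Write $\mu=\mu_++\mu_-$, where $\mu_+$ is supported on the coordinates with $\sigma_i\ge r^{-1/2}$ and $\mu_-$ on the rest. Under the alternative,
$$a=\Sigma^{1/2}x+\mu_-,\qquad x\sim N(0,I+\Xi_1),$$
where $x$ includes the contribution of $\mu_+$ and is independent of $\mu_-$. The matrix $\Xi_1$ is diagonal, with entries in $[0,\theta/\sqrt r]$. Define
$$v=R\mu_-,\qquad\xi=\Sigma^{-1}\omega\Gamma^\top\Psi^{-1}v,\qquad x'=x+\xi,\qquad a'=\Sigma^{1/2}x'.$$
Then $Ra'=Ra$. Call this common value $y$.

We have $\operatorname{Cov}(v)\preceq(9\theta/\sqrt r)I$. Since $\omega\preceq\Sigma^2$, also $|\xi|^2\le v^\top\Psi^{-1}v\le C|v|^2$. So $\operatorname{Cov}(\xi)$ has rank less than $n$ and norm at most $C\theta/\sqrt r$. Thus $x'\sim N(0,I+\Xi_2)$, and for $i=1,2$,
$$\|\Xi_i\|\le C\theta/\sqrt n,\qquad\|\Xi_i\|_F\le C\theta.\tag{9}$$

The squared norms differ by
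$$|a|^2-|a'|^2=|\mu_-|^2+2x^\top\Sigma^{1/2}\mu_--\xi^\top\Sigma\xi-2x^\top\Sigma\xi.$$
To bound this, use
$$\xi^\top\Sigma\xi\le\sigma_h\,v^\top\Psi^{-1}v,\qquad|\Sigma\xi|^2\le\sigma_h^2\,v^\top\Psi^{-1}v,\qquad\mathbb E\,v^\top\Psi^{-1}v\le C\sqrt n\,\theta.$$
The first and third terms have means at most $C\theta$ in absolute value. The second and fourth are centered, with variances at most $C\theta/\sqrt n\le C$. So with probability at least $1-\eta$,
$$\big||a|^2-|a'|^2\big|\le C(1+\theta).\tag{10}$$

*Step 2: moving the norm while keeping $y$ fixed.* Put
$$K=\omega-\omega\Gamma^\top\Psi^{-1}\Gamma\omega,\qquad A=\Sigma^{-1}K.$$
Then $\Gamma\Sigma A=0$, so applying $I+\rho A$ to $x$ or $x'$ leaves $y$ unchanged. Moreover $K=\omega^{1/2}\Pi_0\,\omega^{1/2}$ for a projection $\Pi_0$ of corank $n-1$. It follows that
$$\|A\|\le\sigma_h,\qquad\|A\|_F\le1,\qquad\|K\|_F\le\sigma_h,\qquad A^\top\Sigma A\preceq\sigma_hK,$$
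and that $\varepsilon/2\le1-n/h\le\operatorname{tr}K\le1$.

Define
$$u_1(\rho)=|\Sigma^{1/2}(I+\rho A)x+\mu_-|^2,\qquad u_0(\rho)=|\Sigma^{1/2}(I+\rho A)x'|^2.$$
Their derivatives are
$$u_1'(\rho)=2x^\top Kx+2\mu_-^\top\Sigma^{1/2}Ax+2\rho|\Sigma^{1/2}Ax|^2,$$
$$u_0'(\rho)=2x'^\top Kx'+2\rho|\Sigma^{1/2}Ax'|^2.$$
The variables $x^\top Kx$ and $x'^\top Kx'$ have means in $[\varepsilon/2,2]$ and variances at most $C/n$. The variable $\mu_-^\top\Sigma^{1/2}Ax$ is centered, with variance at most $C/n$. By Chebyshev's inequality, with probability at least $1-\eta$,
$$\varepsilon/8\le u_i'(\rho)\le10\qquad\text{for }i=0,1\text{ and }|\rho|\le\sqrt n/2.\tag{11}$$

*Step 3: comparing rejection probabilities.* For $|\rho|\le1$, the Gaussian relative entropy formula and Pinsker's inequality bound the total variation distance between $x$ and $(I+\rho A)x$ by $C|\rho|$. So for a small constant $\rho_1>0$,
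$$\beta\le\eta+\frac1{2\rho_1}\int_{-\rho_1}^{\rho_1}\mathbb E\,\phi(y,u_1(\rho))\,d\rho.$$

Suppose (10) and (11) hold. Then
$$u_1([-\rho_1,\rho_1])\subseteq u_0([-\rho_2,\rho_2])\qquad\text{for }\rho_2=C(1+\theta).$$
Our assumptions make $\rho_2/\sqrt n$ as small as we wish, so (11) does apply on this range. Changing variables twice gives
$$\int_{-\rho_1}^{\rho_1}\phi(y,u_1(\rho))\,d\rho\le\frac{80}\varepsilon\int_{-\rho_2}^{\rho_2}\phi(y,u_0(\rho))\,d\rho.$$

The pair $(y,u_0(\rho))$ is the null statistic, computed with $(I+\rho A)x'$ in place of a standard Gaussian vector. By (9), for $|\rho|\le\rho_2$ this vector has law $N(0,I+\Xi)$, with $\|\Xi\|\le1/2$ and $\|\Xi\|_F\le C(1+\theta)$. Its likelihood ratio against $N(0,I)$ has second moment
$$\det(I-\Xi^2)^{-1/2}\le e^{\|\Xi\|_F^2}.$$
By Cauchy–Schwarz, $\mathbb E\,\phi(y,u_0(\rho))\le e^{C(1+\theta)^2}\sqrt\alpha$.

Collecting the exceptional events gives $\beta\le4\eta+Ce^{C\theta^2}\sqrt\alpha$. Rescale $\eta$ to finish. ∎

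*Proof of Theorem 3(ii).* All expectations include the random eigenvectors and the prior (8). Let $\widehat S'=\widehat S$ if $|\widehat S|\le k/\eta$, and let $\widehat S'=\varnothing$ otherwise. Let $\alpha_j$ and $\beta_j$ be the probabilities that $j\in\widehat S'$ given $B_j=0$ and given $B_j\ne0$, respectively.

The other rows of $B$ are independent of $X_jB_j^\top+Z$. So the event $j\in\widehat S'$ is a randomized test based on that matrix. After rotating $X_j$ to the first coordinate vector, Lemma 5 applies.

Since $(1-k/p)\sum_j\alpha_j\le k/\eta$, the average of the $\alpha_j$ is at most $2e^{-L}/\eta$. Hence, for $c$ small and $p/k$ large,
$$\frac{\mathbb E|\widehat S'\cap S|}k=\frac1p\sum_j\beta_j\le\eta+Ce^{Cc^2L-L/2}\le2\eta.$$

On the event $|\widehat S|>k/\eta$, the false discovery proportion is at least $1-\eta|S|/k$. This event therefore has probability at most $q+\eta$. Its contribution to the power is at most
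$$q+\eta+\mathbb E\big||S|-k\big|/k\le q+\eta+k^{-1/2}.$$
Add the two contributions and rescale $\eta$. ∎

## 5 Examples

We illustrate the threshold in four settings, under the assumptions of Theorem 3.

### 5.1 Equicorrelated responses

Let $\Sigma$ have unit diagonal and a fixed correlation $\rho\in(0,1)$, as in one of the simulations of [7]. Then $D_h=(1-\rho)\sqrt r$ for $h\ge2$, so the threshold has order $\sqrt{rL}$.

For comparison, take $[X\ \widetilde X]$ orthonormal. The group lasso statistic of [7] then depends only on the independent norms $|X_j^\top Y|$ and $|\widetilde X_j^\top Y|$. Suppose $r\to\infty$ and $\theta=o(r)$. For both null and non-null $j$, the law of $|X_j^\top Y|^2/r$ converges in total variation to that of $\rho\chi_1^2+1-\rho$. So $\beta_j\le\alpha_j+o(1)$ in the proof of Theorem 3(ii). As $k$ and $p/k$ grow, that proof limits the power of this statistic to $q+o(1)$.

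### 5.2 Many latent factors

Let $\Sigma$ have $K$ eigenvalues equal to $\Lambda\ge1$, and the rest equal to 1.

- If $K<(1-\varepsilon)n$, the threshold has order $\sqrt{rL}$ for every $\Lambda$. This is the white noise rate.
- If $K\ge(1+\varepsilon)n$, the threshold is at least of order $\Lambda\sqrt{KL}$.

The transition thus occurs at $K\sim n$. Its location does not depend on $n-p$, even when $n-p$ is only logarithmic.

### 5.3 Positive semidefinite weights

In the previous example, take $K=\lfloor n/2\rfloor$, $\Lambda\ge r/n$ and $r\ge Cn$. Let $R$ contain at most $n$ pure noise rows, and let $\Pi_0$ project onto its null space. Consider a weight matrix $H=t\Pi_0+H'$, where $t\ge0$ and $H'\succeq0$ is supported on the row space of $R$. This form covers positive ridge penalties and projection away from sample principal components.

Split $R$ into its factor columns $R_1$ and the remaining columns $R_2$. By (G1), with high probability the compression of $\Sigma^{1/2}\Pi_0\Sigma^{1/2}$ to the factor space satisfies
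$$\Lambda\big(I+R_1^\top(R_2R_2^\top)^{-1}R_1\big)^{-1}\succeq c\,(r/n)I.$$
Also $\|\Sigma^{1/2}H'\Sigma^{1/2}\|_F\ge\operatorname{tr}H'/\sqrt n$. So for a new observation $a$, the null standard deviation of $a^\top Ha$ is at least $c\operatorname{tr}H/\sqrt n$.

An isotropic signal shifts the mean of $a^\top Ha$ by $\theta\operatorname{tr}H/r$. This shift reaches one standard deviation only when $\theta\gtrsim r/\sqrt n$. For $\varepsilon<1/2$, the weights in (2) succeed at order $\sqrt{rL}$.

### 5.4 Polynomial decay

Let $\sigma_i=i^{-b}$ with $b>1/2$. The two bounds of Theorem 3 then have the same order, $n^{1/2-b}\sqrt L$. If $\Sigma$ were known, chi-square tests after whitening would succeed at order $r^{1/2-b}\sqrt L$. Not knowing the eigenvectors therefore costs at least a factor of order $(r/n)^{b-1/2}$.

## 6 Discussion

We have identified the signal size needed for FDR-controlled multitask selection with more responses than observations, for every noise spectrum. The result is sharp up to constants and a factor $1\pm\varepsilon$ in the index at which the spectrum is clipped. With $p=1$, Theorem 2 and Lemma 5 give the corresponding bounds for testing a single high-dimensional mean at a small level.

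The lower bound concerns isotropic signals, and signals with known structure may be easier to find. The two bounds match only when the variance inflation factors are bounded. We have not optimized the constants or evaluated the filter numerically. Finding the exact constant, and the right dependence on strongly collinear designs, are natural next problems.
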